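# Finite Characterizations of Robust Controlled Invariants for Smooth Strongly Monotone Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saoud and Arcak proved that, under lower closed constraints, the maximal robust controlled invariant of a monotone system is lower closed and is determined by the minimal controls and the maximal disturbances. We turn this description into a finite one. For compact constraints in dimension $n$, invariance up to a tolerance $\varepsilon$ in the dynamics requires order $\varepsilon^{-(n-1)}$ maximal elements in the worst case. We consider $C^1$ positive systems with finitely many extremal inputs, positive offsets and eventually positive Jacobians, without any stability assumption. For these systems, at any fixed accuracy on the set, $n-1$ can be replaced by an exponent that depends only on the numbers of extremal inputs and on a Birkhoff contraction coefficient. With one maximal disturbance, safety is characterized by cycles of length $\varepsilon^{-o(1)}$, where the earlier bound was $O(\varepsilon^{-n})$. If there is also only one minimal control, every non-maximal safe state lies in an exact invariant with finitely many maximal elements. Planar examples give lower bounds.

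## 1 INTRODUCTION

A robust controlled invariant is a set in which a controller can keep the state whatever the disturbances do [2]. It serves as a certificate of safety, and to be checked it needs a finite description, preferably a short one.

For monotone systems [3] with lower closed constraints, such descriptions are built from maximal elements. The set-based theorem of Saoud and Arcak [1, Section 5] states that the maximal robust controlled invariant $K^*$ is lower closed, and that it is unchanged if only the minimal controls $U_{\min}$ and the maximal disturbances $D_{\max}$ are kept. The set of maximal elements of $K^*$ may still be infinite. The same paper obtains invariants from trajectories that return below their own past. This condition is sufficient only, and no bound on the return time is given.

In this paper, we strengthen both characterizations under Assumption 1 below. It requires finitely many extremal inputs, and $C^1$ extremal maps that are positive at the origin and have eventually positive Jacobians. The constraint set is compact, and $\varepsilon$ is a tolerance in the dynamics.

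- The set $K^*$ is approximated within $\delta$ by an $\varepsilon$-invariant with $O\big(\varepsilon^{-s_D-\eta}(\varepsilon^{-s_U}+\delta^{-(n-1)})\big)$ maximal elements, for every $\eta>0$. The exponents $s_U,s_D$ depend only on the cardinalities of $U_{\min},D_{\max}$ and on a Birkhoff coefficient (Theorem 1).
- With one maximal disturbance, a state is in $K^*$ if and only if, for every $\varepsilon>0$, it can be steered with tolerance $\varepsilon$ to a cycle. The cycle can be chosen of length $\varepsilon^{-o(1)}$ (Theorem 2).
- With one maximal disturbance and one minimal control, $K^*$ is approximated arbitrarily well by exact invariants with finitely many maximal elements (Theorem 1).

The exponent $s_D$ is optimal, and the $o(1)$ can tend to zero arbitrarily slowly. The results concern the existence and size of certificates. Their constants depend on the system and on $n$, and we make no claim about running time.

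**Related work:** The algorithms of [4, 5] store invariants on a grid of mesh $\varepsilon$ using $O(\varepsilon^{-(n-1)})$ entries. Complete pairs of grid abstractions are constructed in [6]. Proposition 3 shows that this size cannot be reduced for general monotone systems. The closest trajectory-based result is due to Sadraddini and Belta [7, Lemma 3], see also [8]. For a safe system with bounded constraints that increases uniformly with the disturbance, they show that lowering the greatest disturbance by $\varepsilon$ yields a safe periodic input of period $O(\varepsilon^{-n})$. The converse theorem of [9] treats undisturbed systems and uses infinitely many trajectories. Input words replace grids in [10] under incremental stability, which we do not assume.

Our main new tool is Lemma 1. Its proof uses the Birkhoff–Hopf theorem [16], the idea of exponential separation from [13], and a choice of times in the manner of Pliss [17]. The counting argument in Theorem 2 is that of Bressaud and Quas [11], who proved superpolynomial periodic approximation for subshifts, together with its sharpness. Morris [12] applied their result to the joint spectral radius. Generic and prevalent convergence to cycles are known for a single smooth strongly monotone map [13, 14]. Theorem 1(iii) uses a version of this fact, which we prove, and a fixed point argument in the spirit of [15].

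Sections 2 to 4 introduce the systems and the invariants. Sections 5 and 6 give the set-based and trajectory-based results, and Section 7 gives the examples. The proofs are collected in the appendix.

**Notation.** The maximum norm is $\|\cdot\|$, the vector of ones is $\mathbf 1$, and $Q=[0,1]^n$. The absolute value $|x|$ and the positive part $x^+$ are taken componentwise. The Jacobian of $F$ is $\partial F$.

## 2 Preliminaries

### 2.1 Partial orders

Vectors and matrices are ordered componentwise. We write $x\ll y$ if $x_i<y_i$ for all $i$. For $B\subseteq\mathbb R^n_{\ge0}$, let
$${\downarrow}B=\{x\ge 0: x\le b\text{ for some }b\in B\}.$$
The set $B$ is *lower closed* if ${\downarrow}B=B$. Its set of maximal elements is $\max(B)$. An *antichain* is a set of pairwise incomparable points. We say that $B$ *$\delta$-covers* $K$ if every $x\in K$ satisfies $x\le b+\delta\mathbf 1$ for some $b\in B$.

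### 2.2 Positive matrices

The *Birkhoff coefficient* of a matrix $M$ with positive entries is
$$\tau(M)=\frac{\sqrt R-1}{\sqrt R+1}\in[0,1),\qquad R=\max_{i,j,k,l}\frac{M_{ik}M_{jl}}{M_{il}M_{jk}}.$$
For $x\in\mathbb R^n$ and $v\gg0$, let $\operatorname{osc}(x/v)=\max_i x_i/v_i-\min_i x_i/v_i$.

**Proposition 1** (Birkhoff–Hopf, see [16]). *For such $M$, $x$ and $v$, $\operatorname{osc}(Mx/Mv)\le\tau(M)\operatorname{osc}(x/v)$.*

### 2.3 Discrete-time control systems

The system $\Sigma$ is
$$x(k+1)=f(x(k),u(k),d(k)),\qquad f:\mathbb R^n_{\ge0}\times U\times D\to\mathbb R^n_{\ge0}.$$
The control set $U$ and the disturbance set $D$ are nonempty compact subsets of Euclidean spaces. Each is ordered either componentwise or by equality. Their sets of minimal and maximal elements are $U_{\min}$ and $D_{\max}$, respectively. The state constraint $X$ is compact and lower closed. After scaling, $X\subseteq Q$.

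## 3 Monotone control systems

Throughout, $\Sigma$ is *monotone*: $f$ is nondecreasing in each argument. Ordering $U$ or $D$ by equality removes the corresponding requirement, so all four classes of [1] are included.

Let $\mathcal A=U_{\min}\times D_{\max}$, and let $F_a=f(\cdot,u,d)$ for $a=(u,d)\in\mathcal A$. For a word $w=a_1\cdots a_m$, let $F_w=F_{a_m}\circ\dots\circ F_{a_1}$.

**Assumption 1.** The set $\mathcal A$ is finite. Each $F_a$ is $C^1$ and satisfies $F_a(0)\gg0$. There is $q\ge1$ such that $\partial F_w(x)$ has positive entries for all $w\in\mathcal A^q$ and $x\in Q$.

Under this assumption we define
$$\tau=\max_{w\in\mathcal A^q,\ x\in Q}\tau(\partial F_w(x))^{1/q}<1,\qquad s_U=\frac{\log\operatorname{card}U_{\min}}{\log(1/\tau)},\qquad s_D=\frac{\log\operatorname{card}D_{\max}}{\log(1/\tau)},$$
with $s_U=s_D=0$ if $\tau=0$.

**Remark 1.** The Jacobian condition holds if every $\partial F_a(x)$ dominates one primitive nonnegative matrix. Since $\tau(M)$ is unchanged when $M$ is scaled, the maps may be expanding. The switched examples of [1] and [7] satisfy Assumption 1. The cruise control example of [1] is triangular and does not.

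The next lemma says that, after $O(\log(1/\varepsilon))$ steps with a given input word, the states fall into few classes, each totally ordered up to an initial shift by $\varepsilon$.

**Lemma 1.** *Let Assumption 1 hold and let $\rho\in(\tau^q,1)$. There are $C_0>0$ and $\varepsilon_0\in(0,1)$, with $\varepsilon_0\mathbf 1\le F_a(0)$ for all $a$, such that the following holds.*

*Let $\rho^k\le\varepsilon\le\varepsilon_0$. Let $T$ be a composition of $qk$ maps, either all of the form $F_a$ or all of the form $F_a-\varepsilon\mathbf 1$. Let $S\subseteq Q$ be a set of points $x\ge\varepsilon\mathbf 1$ whose $qk$ successive images stay in $Q$. Then:*

*(i) $S$ splits into at most $C_0k$ classes such that, for $x,y$ in the same class,*
$$T(y)\ll T(x)\qquad\text{or}\qquad T(x-\varepsilon\mathbf 1)\le T(y);$$

*(ii) some $S^\circ\subseteq S$ with at most $C_0k$ points satisfies $T(S-\varepsilon\mathbf 1)\subseteq{\downarrow}T(S^\circ)$.*

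## 4 Controlled Invariants

**Definition 1.** A set $K\subseteq X$ is a *robust controlled invariant* if for every $x\in K$ there is $u\in U$ with $f(x,u,D)\subseteq K$. The union of all such sets is the *maximal* one, denoted $K^*$.

Our starting point is the following theorem.

**Proposition 2** (Saoud and Arcak [1, Section 5]). *The set $K^*$ is lower closed. It does not change when $U$ and $D$ are replaced by $U_{\min}$ and $D_{\max}$.*

A nonempty $K^*$ need not contain any nonempty invariant ${\downarrow}B$ with $B$ finite (Section 7.1). As in [7], we therefore allow a tolerance.

**Definition 2.** Let $\varepsilon\ge0$. A lower closed set $K\subseteq X$ is an *$\varepsilon$-invariant* if for every $x\in K$ there is $u\in U$ such that $K$ $\varepsilon$-covers $f(x,u,D)$.

An $\varepsilon$-invariant is an exact robust controlled invariant of every system on $\mathbb R^n_{\ge0}$ whose dynamics are bounded above by $f-\varepsilon\mathbf 1$. If $K={\downarrow}B$, it suffices by monotonicity to check $x\in B$ and $d\in D_{\max}$.

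**Definition 3.** Suppose that $D_{\max}=\{\bar d\}$, and write $F_u=f(\cdot,u,\bar d)$. An *$\varepsilon$-path* of length $N\ge1$ consists of points $b_0,\dots,b_N\in X$ and controls $u_i\in U_{\min}$ with
$$F_{u_i}(b_i)\le b_{i+1}+\varepsilon\mathbf 1,\qquad 0\le i<N.$$
It is an *$\varepsilon$-cycle* if $b_N=b_0$.

## 5 Set-based characterization of Controlled Invariants

We first record what monotonicity alone gives. The upper bound is the usual grid argument [4, 5].

**Proposition 3.** *Let $\varepsilon\in(0,1)$ and $\nu=\lceil1/\varepsilon\rceil$. Let $W$ be the largest size of an antichain in $\{0,\dots,\nu-1\}^n$, so that $\nu^{n-1}/n\le W\le\nu^{n-1}$.*

*(i) Some $B\subseteq K^*$ with at most $W$ points $\varepsilon$-covers $K^*$ and generates an $\varepsilon$-invariant ${\downarrow}B$. If $\operatorname{card}D_{\max}=1$ and $K^*\ne\emptyset$, there is an $\varepsilon$-cycle of length at most $W$.*

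*(ii) For each $n$ and $\varepsilon$, some monotone system with finitely many controls and no disturbance attains both bounds.*

A grid needs mesh $\varepsilon$ even when a coarse approximation of $K^*$ is wanted, because its rounding errors enter the dynamics. Our main theorem separates the two scales.

**Theorem 1.** *Let Assumption 1 hold and let $\eta>0$. There are $C,\varepsilon_0>0$, independent of $X$, such that the following holds for all $\varepsilon\in(0,\varepsilon_0]$ and $\delta\in(0,1]$.*

*(i) There is $B\subseteq K^*$ that $\delta$-covers $K^*$, such that ${\downarrow}B$ is an $\varepsilon$-invariant and*
$$\operatorname{card}B\le C\,\varepsilon^{-s_D-\eta}\big(\varepsilon^{-s_U}+\delta^{-(n-1)}\big).\tag{1}$$

*(ii) There is $B$ satisfying (1) such that ${\downarrow}B$ is a robust controlled invariant of $\Sigma$ itself, and $B$ $\delta$-covers the maximal robust controlled invariant for the dynamics $f+\varepsilon\mathbf 1$.*

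*(iii) If $\operatorname{card}U_{\min}=\operatorname{card}D_{\max}=1$, every point of $K^*\setminus\max(K^*)$ belongs to a robust controlled invariant ${\downarrow}B$ of $\Sigma$ with $B$ finite. Moreover, some such $B$ $\delta$-covers $K^*$.*

For fixed $\delta$, the bound (1) improves on Proposition 3 whenever $s_U+s_D<n-1$. For example, two minimal controls, two maximal disturbances and $\tau\le1/2$ give $O(\varepsilon^{-2-\eta})$ in every dimension. The term $\delta^{-(n-1)}$ is already needed to $\delta$-cover a simplex. Part (iii) applies when $U$ and $D$ are boxes ordered componentwise. It requires no margin in the dynamics or in the constraints.

## 6 Trajectory-based characterization of controlled invariants

With a single maximal disturbance, the periodic part of a certificate can be much smaller than (1).

**Theorem 2.** *Let Assumption 1 hold with $D_{\max}=\{\bar d\}$. For $x\in X$, the following are equivalent:*

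*(i) $x\in K^*$;*

*(ii) for every $\varepsilon>0$, there is an $\varepsilon$-path from $x$ to a point of an $\varepsilon$-cycle;*

*(iii) statement (ii) holds with cycles whose lengths $N(\varepsilon)$ satisfy*
$$\lim_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}=0.$$

The bound concerns the cycle, and not the path that leads to it. The rate of convergence may depend on $\Sigma$, $X$ and $x$.

To compare with [1] and [7], suppose that $K^*\neq\emptyset$, and consider any dynamics $\tilde f$ on $\mathbb R^n_{\ge0}$ with $\tilde f(x,u,d)\le f(x,u,\bar d)-2\varepsilon\mathbf 1$. Start at the point $b_0$ of the cycle and apply its controls. By induction, for all disturbances,
$$x(i)+\varepsilon\mathbf 1\le b_i\in X\quad(1\le i\le N),\qquad\text{and so}\qquad x(N)+\varepsilon\mathbf 1\le x(0).$$
Thus $b_0$ is open-loop feasible for $\tilde f$ in the sense of [1], with horizon $\varepsilon^{-o(1)}$. It also has the return margin and the constraint margin that the theorem of [1, Section 6] takes as hypotheses. In particular, under Assumption 1, the period $O(\varepsilon^{-n})$ of [7, Lemma 3] can be replaced by $\varepsilon^{-o(1)}$.

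## 7 Examples

The examples are planar, and inputs are ordered by equality. Let $t(x)=(x_1+x_2)/2$ and $z(x)=(x_1-x_2)/2$. Then
$$x\le y\iff|z(y)-z(x)|\le t(y)-t(x).\tag{2}$$
For $0<\mu<\lambda$, the positive matrix
$$A_{\lambda,\mu}=\frac12\begin{pmatrix}\lambda+\mu&\lambda-\mu\\ \lambda-\mu&\lambda+\mu\end{pmatrix}$$
multiplies $t$ by $\lambda$ and $z$ by $\mu$. Its Birkhoff coefficient is $\mu/\lambda$. Put $\mathbf v=(1,-1)$.

Let $\varphi(s)=s$ for $s\ge1/4$, and $\varphi(s)=e^{4s-1}/4$ otherwise. This function is $C^1$ and satisfies $\varphi>0$, $\varphi'>0$ and $\varphi(s)\ge s$. It acts on vectors componentwise.

### 7.1 Optimality of the exponent $s_D$

Let $m\ge2$, $0<\mu<1/m$, $D=\{0,\dots,m-1\}$ and $X=Q$, with a single control. Define
$$f(x,d)=\varphi(L_d(x)),\qquad L_d(x)=A_{1,\mu}x+\frac{d}{8m}\mathbf v.$$
Assumption 1 holds with $q=1$ and $\tau=\mu$. The segment $\{t=1/2,\ 0\le z\le1/4\}$ is invariant, so $K^*\ne\emptyset$.

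Let ${\downarrow}B$ be an $\varepsilon$-invariant with $B$ finite and nonempty, and let $b\in B$ maximize $t$. The maps $L_d\le f(\cdot,d)$ are monotone and commute with translation along $\mathbf 1$. By induction, every word $w\in D^k$ has a point $b_w\in B$ with $L_w(b)\le b_w+k\varepsilon\mathbf 1$. Since $t(L_w(b))=t(b)\ge t(b_w)$, (2) gives
$$|z(b_w)-z(L_w(b))|\le k\varepsilon.$$

The $m^k$ numbers $z(L_w(b))$ have the form $\mu^kz(b)+\sum_{i<k}\mu^id_i/(8m)$. Any two differ by at least $\gamma\mu^k$, where $\gamma=(1-m\mu)/(8m)$. Hence $\operatorname{card}B\ge m^k$ whenever $2k\varepsilon<\gamma\mu^k$, which yields
$$\operatorname{card}B\ge\varepsilon^{-s_D+o(1)}.$$
For $\varepsilon=0$, no finite $B$ exists. So the exponent in Theorem 1(i) is optimal when there is one minimal control, and Theorem 1(iii) fails with two maximal disturbances.

### 7.2 Optimality of the subpolynomial period

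Let $\psi(\varepsilon)\to0$ as $\varepsilon\to0$. We construct a constraint set for which, along a sequence $\varepsilon_j\to0$, every $\varepsilon_j$-cycle has length at least $\varepsilon_j^{-\psi(\varepsilon_j)}$. This parallels the lower bounds for subshifts in [11]. Take $U=\{0,1,2\}$, no disturbance, and
$$f(x,u)=A_{1/2,1/4}\,x+\tfrac14\mathbf 1+\tfrac{u}{16}\mathbf v.$$
Assumption 1 holds. Every input $u:\mathbb Z\to U$ has a trajectory in $Q$ with
$$t(x_i)=\tfrac12,\qquad z(x_i)=\tfrac1{16}\sum_{l\ge0}4^{-l}u(i-1-l).$$
If two such states have $z$-coordinates closer than $4^{-k}/48$, their last $k+1$ controls agree.

Choose integers $1\le m_1<m_2<\cdots$, and put $k_j=2^{j+1}m_j$ and $\varepsilon_j=4^{-k_j}/200$. Take $m_j$ so large that $\psi(\varepsilon_j)\le2^{-j-3}$. Let $\zeta_j:\mathbb Z\to\{0,1\}$ be a periodic de Bruijn sequence of order $m_j$, so that any $m_j$ consecutive letters determine their position modulo $2^{m_j}$. Define $\chi:\mathbb Z\to U$ by
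$$\chi(4i+1)=2,\qquad \chi(2^j(2i+1))=\zeta_j(i)\quad(j\ge1),$$
and $\chi=0$ elsewhere. Let $Z$ be the closure of the trajectory of $\chi$, and let $X={\downarrow}Z$. Then $K^*\ne\emptyset$.

Any $k_j$ consecutive letters of $\chi$ determine their position modulo $P_j=2^{j+1+m_j}$. Indeed, the position is known modulo $2^{j+1}$, from the letter $2$ if $j=1$ and by induction otherwise. This locates $m_j$ consecutive letters of $\zeta_j$ in the window, and these give the position modulo $P_j$.

Now take an $\varepsilon_j$-cycle $(b_i)$ of length $N$ and extend it periodically. Let $(\pi_i)$ be the trajectory, as above, of its periodic input. Then
$$\pi_{i+1}-b_{i+1}\le A_{1/2,1/4}(\pi_i-b_i)+\varepsilon_j\mathbf 1.$$
The matrix has row sums $1/2$, so periodicity gives $\pi_i\le b_i+2\varepsilon_j\mathbf 1$. By (2), $z(\pi_i)$ is within $3\varepsilon_j<4^{-k_j}/48$ of the $z$-coordinate of a state on the trajectory of $\chi$.

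Hence every window of length $k_j+1$ of the periodic input occurs in $\chi$. The position modulo $P_j$ therefore advances by one at each step, and $P_j$ divides $N$. Since $\log_2(1/\varepsilon_j)\le4k_j=2^{j+3}m_j$, we obtain $N\ge2^{m_j}\ge\varepsilon_j^{-\psi(\varepsilon_j)}$.

In particular there is no $0$-cycle, so Theorem 1(iii) also fails with three minimal controls.

### 7.3 The Jacobian condition

Take $X=Q$, $U=\{1,2\}$ and $f(x,u)=\varphi(x+c_u\mathbf v)$, with $c_1=1/16$ and $c_2=-\sqrt2/16$. Assumption 1 holds except that the Jacobians are diagonal. Starting from $(1/2,1/2)$ and choosing $u=1$ exactly when $z\le0$ is safe.

Suppose that an $\varepsilon$-cycle of length $N$ uses control $u$ exactly $N_u$ times. Summing its inequalities gives $|N_1-\sqrt2N_2|\le16N\varepsilon$. The left side is at least $1/(2N)$, because $|N_1^2-2N_2^2|\ge1$. Thus $N\ge(32\varepsilon)^{-1/2}$, and the Jacobian condition cannot be dropped from Theorem 2.

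## 8 Conclusion

Under Assumption 1, the extremal inputs of Saoud and Arcak control the size of a safety certificate as well as the maximal invariant itself. Finitely many extremal inputs give an exponent in the tolerance that depends only on their number and on $\tau$. One maximal disturbance gives subpolynomial periods, and one extremal input pair gives exact finite certificates. We have not determined whether the term $s_U$ in (1) is optimal.

## Appendix A Proofs

**Auxiliary result:**

Let Assumption 1 hold, and fix $\tau^q<\rho_1<\rho<1$. Choose $\varepsilon_0\in(0,1)$ with $\varepsilon_0\mathbf 1\le F_a(0)$ for all $a$. Let $\mathcal H$ be the family of maps
$$(F_{a_q}-\varepsilon\mathbf 1)\circ\dots\circ(F_{a_1}-\varepsilon\mathbf 1),\qquad a_i\in\mathcal A,\quad0\le\varepsilon\le\varepsilon_0.$$
These are monotone self-maps of $\mathbb R^n_{\ge0}$, and their Jacobians are continuous in $(x,\varepsilon)$. After decreasing $\varepsilon_0$, all these Jacobians on $Q$ have Birkhoff coefficient less than $\rho_1$ and entries in an interval $[\alpha,\beta]$ with $\alpha>0$. Put $\theta=\alpha/\beta$.

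For $H\in\mathcal H$ and $x,y\in Q$, let
$$M_H(x,y)=\int_0^1\partial H(y+s(x-y))\,ds,$$
so that $H(x)-H(y)=M_H(x,y)(x-y)$. Each such matrix $M$ has entries in $[\alpha,\beta]$. Hence
$$g\ge0\implies Mg\ge\alpha\|g\|\mathbf 1\quad\text{and}\quad Mg\ge\theta\|Mg\|\mathbf 1.\tag{3}$$
In particular, $H(x)\ll H(y)$ for distinct points $x\le y$ of $Q$.

By compactness and uniform continuity, there is $r\in(0,1]$ such that
$$\tau(M_H(x,y))\le\rho_1,\qquad M_H(x,y)\le\frac{\rho}{\rho_1}M_H(x,z)\tag{4}$$
for all $H\in\mathcal H$ and $x,y,z\in Q$ with $\|y-x\|\le r$ and $\|z-x\|\le r$.

**Lemma 2.** *Let $j\le m$. For $j\le i<m$, let $H_i\in\mathcal H$ and $x_i,y_i,z_i\in Q$, with $\|y_i-x_i\|\le r$ and $\|z_i-x_i\|\le r$, and suppose that*
$$x_{i+1}=H_i(x_i),\qquad y_{i+1}=H_i(y_i),\qquad g_{i+1}=M_{H_i}(x_i,z_i)g_i.$$
*Suppose that $g_j\ge\theta\|g_j\|\mathbf 1\gg0$, and that neither $x_m\ll y_m$ nor $y_m\ll x_m$. Then*
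$$|x_m-y_m|\le\frac2\theta\,\rho^{m-j}\,\|x_j-y_j\|\,\frac{g_m}{\|g_j\|}.$$

*Proof.* Let $P$ be the ordered product of the matrices $M_{H_i}(x_i,y_i)$, so that $x_m-y_m=P(x_j-y_j)$. Proposition 1 and (4) give
$$\operatorname{osc}\big((x_m-y_m)/P\mathbf 1\big)\le2\rho_1^{m-j}\|x_j-y_j\|.$$
The vector $x_m-y_m$ has a nonnegative coordinate and a nonpositive one. Therefore
$$|x_m-y_m|\le2\rho_1^{m-j}\|x_j-y_j\|\,P\mathbf 1.$$
Finally, (4) gives $\theta\|g_j\|P\mathbf 1\le Pg_j\le(\rho/\rho_1)^{m-j}g_m$. ∎

**Proof of Lemma 1:**

Write $T=H_{k-1}\circ\dots\circ H_0$ with $H_i\in\mathcal H$. For $x\in S$, let $x_i$ and $z_i$, $0\le i\le k$, be the trajectories of $x$ and $x-\varepsilon\mathbf 1$ under these maps. Since $0\le z_i\le x_i$, both stay in $Q$. The gaps $g_i=x_i-z_i$ satisfy $g_0=\varepsilon\mathbf 1$ and the recursion of Lemma 2. By (3), $g_i\ge\theta\|g_i\|\mathbf 1\gg0$.

**Proof of (i):** Assign a time $j\in\{0,\dots,k\}$ to $x$ as follows. If some gap has norm greater than $r$, let $j$ be the index of such a gap. Otherwise let $j$ maximize $\rho^j\|g_j\|$.

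Fix a finite partition of $Q$ into cells of diameter at most $\theta r/2$. Classify $x$ by $j$ and by the cell containing $x_j$. This gives at most $C_0k$ classes, where $C_0$ is twice the number of cells. Let $y$ be in the class of $x$, with trajectory $y_i$. Then $\|x_j-y_j\|\le\theta r/2$.

If $\|g_j\|>r$, then $z_j\le x_j-\theta r\mathbf 1\le y_j$. Hence $z_k\le y_k$, which is the second alternative.

Now suppose that all gaps have norm at most $r$. If $y_k\ll x_k$, the first alternative holds. If $x_k\ll y_k$, the second holds. In the remaining case, $x_m$ and $y_m$ are not related by $\ll$ for any $m$, because the maps preserve this relation. We claim that
$$|x_m-y_m|\le r\,\frac{\rho^mg_m}{\rho^j\|g_j\|},\qquad j\le m\le k.\tag{5}$$
By the choice of $j$, the right side has norm at most $r$. So if (5) holds at times $j,\dots,m-1$, Lemma 2 applies and gives (5) at time $m$. This proves the claim by induction.

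Since $\rho^j\|g_j\|\ge\|g_0\|=\varepsilon\ge\rho^k$, (5) gives $|x_k-y_k|\le g_k$. Thus $z_k=x_k-g_k\le y_k$.

**Proof of (ii):** In each nonempty class, choose $y$ such that the coordinate sum of $T(y)$ is within $\alpha^k\varepsilon$ of its supremum over the class. Let $x$ be in that class. If $T(y)\ll T(x)$, then $T(x)\le T(y)+\alpha^k\varepsilon\mathbf 1$. By (3), $T(x-\varepsilon\mathbf 1)\le T(x)-\alpha^k\varepsilon\mathbf 1\le T(y)$. Otherwise (i) gives $T(x-\varepsilon\mathbf 1)\le T(y)$ directly. ∎

**Proof of Proposition 3:**

An antichain meets each line parallel to the first axis at most once. The level sets of the coordinate sum are antichains, and there are at most $n\nu$ of them. This gives the two bounds on $W$.

**Proof of (i):** Let $\Gamma=\{0,1/\nu,\dots,(\nu-1)/\nu\}^n$ and $B=\max(K^*\cap\Gamma)$. This is an antichain. Since $K^*$ is lower closed, rounding down shows that $B$ $\varepsilon$-covers $K^*$. The invariance of $K^*$ then makes ${\downarrow}B$ an $\varepsilon$-invariant.

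With one maximal disturbance, each point of a finite set $B$ generating an $\varepsilon$-invariant has an $\varepsilon$-path of length one to a point of $B$. Following these paths gives a cycle of length at most $\operatorname{card}B$.

**Proof of (ii):** Put $h=1/(\nu-1)>\varepsilon$. Let $p_i$, $i\in\mathbb Z/W\mathbb Z$, be an antichain in $\{0,h,\dots,1\}^n$, and let $X$ be its lower closure. Use the indices as controls, ordered by equality, with
$$f(x,i)=p_{i+1}+\frac{3}{h-\varepsilon}\,\|(x-p_i)^+\|\,\mathbf 1.$$
Then $K^*=X$. After control $i$, an $\varepsilon$-path is at a point $b\ge p_{i+1}-\varepsilon\mathbf 1$. For $j\ne i+1$ we have $\|(b-p_j)^+\|\ge h-\varepsilon$, so $f(b,j)\ge3\cdot\mathbf 1$. The next control must therefore be $i+1$. Every $\varepsilon$-cycle has length at least $W$, and the last step of (i) gives $\operatorname{card}B\ge W$. ∎

**Proof of Theorem 1:**

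**Proof of (i):** Fix $\rho\in(\tau^q,1)$ and take $C_0,\varepsilon_0$ from Lemma 1. Put $k=\lceil\log\varepsilon/\log\rho\rceil$, $K=K^*$ and $G_a=F_a-\varepsilon\mathbf 1$. By Proposition 2, $K$ is lower closed, and there is $\kappa:K\to U_{\min}$ with $F_{(\kappa(x),d)}(x)\in K$ for all $x\in K$ and $d\in D_{\max}$.

Call a word *admissible at* $x\in K$ if, along the $F$-trajectory from $x$, the control in each letter is the value of $\kappa$ at the current state. For such a word $w$ we have $0\le G_w(x)\le F_w(x)\in K$, so $G_w(x)\in K$.

For $w\in\mathcal A^{qk}$, let $S_w$ be the set of $x\in K$ with $x\ge\varepsilon\mathbf 1$ at which $w$ is admissible. Lemma 1(ii), with $T=G_w$, gives a subset $S_w^\circ$. Let $B_0=\max(K\cap\delta\mathbb Z^n)$. This set $\delta$-covers $K$ and has at most $(2/\delta)^{n-1}$ points. Define $B=B_1\cup B_2\subseteq K$ by
$$B_1=\bigcup_{w\in\mathcal A^{qk}}G_w(S_w^\circ),\qquad B_2=\{G_w(y):y\in B_0,\ w\text{ admissible at }y,\ |w|\le qk\}.$$
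The empty word gives $B_0\subseteq B$, so $B$ $\delta$-covers $K$.

Take $b=G_w(y)\in B$, represented as in these definitions. Choose $u=\kappa(F_w(y))$, and let $a=(u,d)$ with $d\in D_{\max}$ arbitrary. Then $wa$ is admissible at $y$. There are two cases.

- If $|w|<qk$, then $y\in B_0$ and $G_a(b)\in B_2$.
- If $|w|=qk$, write $wa=a_1w'$ with $a_1$ a letter. The point $x=F_{a_1}(y)$ belongs to $S_{w'}$, and
$$G_a(b)=G_{w'}(G_{a_1}(y))=G_{w'}(x-\varepsilon\mathbf 1)\in{\downarrow}B_1.$$

In both cases $G_a(b)\in{\downarrow}B$, so ${\downarrow}B$ is an $\varepsilon$-invariant.

A word admissible at a given point is determined by its disturbances. Therefore
$$\operatorname{card}B\le C_0k(\operatorname{card}\mathcal A)^{qk}+(2/\delta)^{n-1}(qk+1)(\operatorname{card}D_{\max})^{qk}.$$
For $m\ge1$ we have $m^{qk}\le m^q\varepsilon^{-q\log m/\log(1/\rho)}$, and $k=O(\varepsilon^{-\eta/2})$. Choosing $\rho$ close enough to $\tau^q$ gives (1). No constant depends on $X$.

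**Proof of (ii):** Repeat the argument with $G_a=f(\cdot,u,d)$ and $F_a=G_a+\varepsilon\mathbf 1$, taking for $K$ the maximal robust controlled invariant for $f+\varepsilon\mathbf 1$. Lemma 1 again applies to $T=G_w$. The conclusion $G_a(b)\in{\downarrow}B$ now says that ${\downarrow}B$ is a robust controlled invariant of $\Sigma$.

**Proof of (iii):** Let $F$ be the only extremal map, and let $H=F^q\in\mathcal H$. The set $K^*=\{x:F^m(x)\in X\text{ for all }m\ge0\}$ is compact.

Call $x\in K^*$ *certified* if $F^m(x)\le b$ and $F^p(b)\le b$ for some $m\ge0$, $p\ge1$ and $b\in K^*$. In that case the points $x,\dots,F^m(x),b,\dots,F^{p-1}(b)$ generate a robust controlled invariant containing $x$. A point of $K^*$ is certified as soon as one of its iterates lies below a certified point.

If $x\le y$ are distinct points of $K^*$, then $H(x)\ll H(y)$. It therefore suffices to treat $x\in K^*$ with $x+t_0\mathbf 1\in K^*$ for some $t_0>0$. Suppose that such an $x$ is not certified. Then no point $x^t=x+t\mathbf 1$, $0\le t\le t_0$, is certified.

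*Step 1: for almost every $t$, the orbit of $x^t$ converges to a periodic orbit.* Let $v_m(t)=\partial(H^m)(x^t)\mathbf 1\gg0$. Then
$$\int_0^{t_0}v_m(t)\,dt=H^m(x^{t_0})-H^m(x)\le\mathbf 1.$$
Fix $\mu\in(\rho,1)$. The function $\sum_m\mu^m\|v_m(t)\|$ is integrable, so $\mu^m\|v_m(t)\|\to0$ for almost every $t$. Fix such a $t$, and put $x_m=H^m(x^t)$.

No two terms $x_i,x_{i+p}$ with $p\ge1$ are comparable. Indeed, if $x_{i+p}\le x_i$, then $b=x_i$ certifies $x^t$. If $x_i\le x_{i+p}$, the $H^p$-orbit of $x_i$ increases to a fixed point $b\in K^*$ of $H^p$, which certifies $x^t$.

A positive sequence tending to zero has infinitely many terms that dominate all later terms. Hence infinitely many indices $j$ satisfy $\mu^m\|v_m\|\le\mu^j\|v_j\|$ for all $m\ge j$. By compactness, two of them, $j<j+p$, satisfy $\|x_j-x_{j+p}\|\le\theta r/2$. Apply Lemma 2 inductively with $y_i=x_{i+p}$, $z_i=x_i$ and $g_i=v_i$. It gives
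$$\|x_m-x_{m+p}\|\le r\rho^{m-j}\frac{\|v_m\|}{\|v_j\|}\le r(\rho/\mu)^{m-j},\qquad m\ge j.$$
Thus $H^{pm}(x^t)$ converges to a fixed point of $H^p$.

*Step 2: a contradiction.* Take two such parameters $t<t'$ and a common multiple $p$ of their periods. Put $P=H^p$. The $P$-orbits of $x^t$ and $x^{t'}$ converge to fixed points $\xi\le\xi'$ in $K^*$.

Suppose first that $\xi+s\mathbf 1\in K^*$ for some $s>0$. On the simplex $\{v\ge0:\sum_iv_i=s\}$ we have $P(\xi+v)-\xi\gg0$. Rescaling this vector defines a continuous self-map of the simplex. Brouwer's theorem gives $v\gg0$ and $\lambda>0$ with
$$P(\xi+v)=\xi+\lambda v.$$
If $\lambda\le1$, let $b=\xi+v$. Otherwise let $b$ be the limit of the increasing $P$-orbit of $\xi+v$. In both cases $b\in K^*$, $P(b)\le b$ and $\xi\ll b$. So $b$ certifies $x^t$, a contradiction.

Therefore no $y\in K^*$ satisfies $\xi\ll y$. By (3), distinct ordered fixed points of $P$ are related by $\ll$, so $\xi'=\xi$. Now set
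$$x_m=H^m(x^{t'}),\qquad y_m=H^m(\xi),\qquad z_m=H^m(x^t),\qquad g_m=x_m-z_m.$$
The three orbits are within $r$ of each other from some time $j$ on. Let $m\ge j$ be a multiple of $p$, so that $y_m=\xi$. We have just excluded $\xi\ll x_m$, and $x_m\ll\xi$ would certify $x^{t'}$. Lemma 2 therefore gives $|x_m-\xi|\le g_m$ for all large such $m$. Then $z_m\le\xi$, which certifies $x^t$. This contradiction proves the first statement.

For the second statement, let $B_0\subseteq K^*$ be a finite set that $(\delta/2)$-covers $K^*$. The points $(1-\delta/2)b$, $b\in B_0$, $\delta$-cover $K^*$. None of them is maximal in $K^*$; for $b=0$ this follows from $F(0)\gg0$. The union of their invariants is the required set. ∎

**Proof of Theorem 2:**

Clearly (iii) implies (ii).

**Proof that (ii) implies (i):** Repeating the cycle gives an infinite $\varepsilon$-path from $x$. Since $X$ is compact and $U_{\min}$ is finite, a diagonal argument as $\varepsilon\to0$ gives an infinite $0$-path from $x$. The lower closure of its points is a robust controlled invariant.

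**Proof that (i) implies (iii):** Let $\Omega$ be the space of sequences $\omega=(x_i,u_i)_{i\ge0}$ in $X\times U_{\min}$ with $x_{i+1}=F_{u_i}(x_i)$. It is compact in the product topology, and the shift $\sigma$ acts on it continuously. By Proposition 2, some $\omega^0\in\Omega$ starts at $x$.

The closure of $\{\sigma^i\omega^0:i\ge1\}$ contains a minimal nonempty closed set $Y$ with $\sigma Y\subseteq Y$. Every forward orbit in $Y$ is dense in $Y$. Let $Y_0$ be the set of states occurring in elements of $Y$.

Each $y\in Y_0$ is in the closure of the states of $\omega^0$ at positive times. Hence $y\ge\varepsilon_0\mathbf 1$, and for every $\varepsilon>0$ there is an $\varepsilon$-path from $x$ to $y$. It remains to find short $\varepsilon$-cycles that meet $Y_0$, for small $\varepsilon$.

Suppose that $y\ll y'$ for some $y,y'\in Y_0$. An element of $Y$ starting at $y'$ later passes close enough to $y$ to be below $y'$. This gives a $0$-cycle through $y'$, which serves for every $\varepsilon$. We may therefore assume that no two points of $Y_0$ are related by $\ll$.

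*Step 1: joining trajectories.* Let $p(m)$ be the number of words $u_0\cdots u_{m-1}$ occurring in $Y$. Since $p(m+m')\le p(m)p(m')$, Fekete's lemma gives $h\ge0$ with
$$e^{hm}\le p(m)=e^{hm+o(m)}.\tag{6}$$

Let $\varepsilon\le\varepsilon_0$, $k=\lceil\log\varepsilon/\log\rho\rceil$ and $\ell=qk+1$. For each word $u_0\cdots u_{\ell-1}$, apply Lemma 1(i) with $T=F_{u_1\cdots u_{\ell-1}}$, taking for $S$ the states $x_1$ of the elements of $Y$ that begin with this word. The *label* of $\omega\in Y$ is its initial word of length $\ell$ together with the class of $x_1$. The number $M$ of labels is at most $C_0k\,p(\ell)$.

Suppose that $\omega$ and $\omega'$ have the same label. Since $x'_\ell\ll x_\ell$ is excluded, Lemma 1 gives $T(x_1-\varepsilon\mathbf 1)\le x'_\ell$. Start at $x_0$, move to $x_1-\varepsilon\mathbf 1$, follow the common controls, and replace the last point by $x'_\ell$. All these points lie in $X$, because $X$ is lower closed. We obtain:

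$(\ast)$ *If $\omega,\omega'\in Y$ have the same label, there is an $\varepsilon$-path of length $\ell$ from $x_0$ to $x'_\ell$.*

*Step 2: counting, as in [11].* Let $L\ge1$, and suppose that no $\varepsilon$-cycle of length at most $2L\ell$ meets $Y_0$. Let $\Lambda_i(\omega)$ be the label of $\sigma^{i\ell}\omega$, for $0\le i<L$.

These $L$ labels are distinct. Indeed, suppose that $\Lambda_i(\omega)=\Lambda_j(\omega)$ with $i<j$. Follow $\omega$ from $x_{(i+1)\ell}$ to $x_{j\ell}$, and return to $x_{(i+1)\ell}$ by $(\ast)$. This is a cycle of length $(j-i)\ell$, which is excluded.

Moreover, two labels cannot occur in opposite orders for two elements of $Y$. Indeed, suppose that
$$\Lambda_i(\omega)=\Lambda_{j'}(\omega'),\qquad\Lambda_j(\omega)=\Lambda_{i'}(\omega'),\qquad i<j,\quad i'<j'.$$
Using $\omega$, then $(\ast)$, then $\omega'$, then $(\ast)$, we obtain the cycle
$$x_{(i+1)\ell}\to x_{j\ell}\to x'_{(i'+1)\ell}\to x'_{j'\ell}\to x_{(i+1)\ell}.$$
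Its length is $(j-i+j'-i')\ell\le2L\ell$, which is again excluded.

The sequence $\Lambda_0(\omega),\dots,\Lambda_{L-1}(\omega)$ is thus determined by its set of $L$ entries. It determines in turn the first $L\ell$ controls. By (6),
$$e^{hL\ell}\le p(L\ell)\le\binom ML\le\Big(\frac{eM}{L}\Big)^L,$$
so $L\le Me^{1-h\ell}$.

Taking $L=\lfloor Me^{1-h\ell}\rfloor+1$, we conclude that some $\varepsilon$-cycle meeting $Y_0$ has length at most
$$2\ell\big(1+eC_0k\,p(\ell)e^{-h\ell}\big)=e^{o(\ell)}.$$
The set $Y$ does not depend on $\varepsilon$, and $\ell$ is of order $\log(1/\varepsilon)$. This proves (iii). ∎
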